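# THE ASYMPTOTIC NORMALITY OF THE TOTAL ERROR OF MONOTONE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $L$ be the sum, over $n$ equally spaced observation points, of the $p$th powers of the absolute errors of Brunk's estimator of a bounded nondecreasing regression function. The known limit theorems for such total errors require the function to be essentially constant, or smooth with slope bounded away from zero. For independent errors with mean zero, variances bounded away from zero and uniformly bounded moments of each order, we determine for every $p\ge1$ exactly which functions make $L$ asymptotically normal. If $p=2$ all of them do, if $p=1$ the strictly increasing ones do, and if $p\ge5/2$ none does. For the remaining $p$ the exceptions are described by a summability condition on the intervals of constancy or on the jumps. The results rest on a finite sample Berry–Esseen bound which holds for every nondecreasing vector of means.

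*AMS 2020 subject classifications.* Primary 62E20; secondary 62G08, 60F05.

*Key words and phrases.* Isotonic regression, $L_p$ error, Berry–Esseen bound, singular functions, Stein's method.

**1. Introduction.** The accuracy of Brunk's (1958) estimator of a nondecreasing regression function depends on how fast the function grows near the point considered. Brunk (1970) obtained the limiting distribution at a point of positive slope. Wright (1981) showed that growth of order $|x-x_0|^\alpha$ gives an error of order $n^{-\alpha/(2\alpha+1)}$, and found its limit law. Cator (2011) determined the rate under arbitrary local growth, and Mallick, Sarkar and Kuchibhotla (2023) obtained limits for triangular arrays. A monotone function may, however, have a different exponent at different points, together with flat pieces, jumps and a singular part. All of these enter the error of the estimated curve as a whole.

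The expected total error has been bounded for arbitrary monotone functions (cf. Zhang (2002) and Shang (2026)), but its distribution has been known only at two extremes. For smooth functions with slope bounded away from zero, the $L_1$ error of a monotone density estimate is asymptotically normal (Groeneboom (1985); Groeneboom, Hooghiemstra and Lopuhaä (1999)). Durot (2002) proved this for regression, and Kulikov and Lopuhaä (2005) and Durot (2007) treated the $L_p$ error for $1\le p<5/2$. The last of these papers assumes that the derivative is Hölder continuous with exponent greater than $3/4$. For a constant function the squared error is asymptotically normal on a logarithmic scale (Groeneboom and Pyke (1983)), while the $L_1$ error is not normal in the limit. Goldstein, Nourdin and Peccati (2017) gave a normal approximation to the squared error under normal errors, with a bound that grows with the norm of the mean vector.

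Here we remove the conditions on the regression function. The errors are independent and centered, with variances bounded away from zero and bounded moments of each order, and the estimator is compared with the truth at the observation points. Theorem 1 shows that the total error then behaves like a sum of independent terms, one for each stretch of data on which the growth of the function matches the noise. Theorem 2 gives necessary and sufficient conditions for asymptotic normality when a bounded function is observed at equally spaced points. For the Cantor function, for example, normality holds if and only if $2-\log2/\log3\le p<5/2$. Theorem 3 shows that, for identically distributed errors, the classical constants for the mean ($p<3$) and the variance ($1<p<5/2$) need no smoothness.

**2. A normal approximation for arbitrary means.** Let $\theta_1\le\cdots\le\theta_n$ and $Y_i=\theta_i+\epsilon_i$. With $\mathrm{Av}[u,v]$ the mean of $Y_u,\dots,Y_v$, the estimator is

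$$\hat\theta_i=\max_{u\le i}\min_{v\ge i}\mathrm{Av}[u,v]. \tag{1}$$

It is the left slope at $i$ of the greatest convex minorant of the cumulative sum diagram (cf. Robertson, Wright and Dykstra (1988, Chapter 1)). Fix $p\ge1$ and set

$$f_i=|\hat\theta_i-\theta_i|^p,\qquad L=\sum\nolimits_{i=1}^n f_i .$$

We assume throughout that

**(E)** the $\epsilon_i$ are independent with mean zero, their variances are bounded away from zero, and for each $q$ the moments $E|\epsilon_i|^q$ are bounded, uniformly in $i$ and $n$.

We call the errors *fully supported* if, in addition, $P\{\epsilon_i\in U\}$ is bounded away from zero for each open interval $U$. Identically distributed normal errors are an example. The letters $c$ and $C$ denote positive constants which may change from line to line. In this section they depend only on $p$ and the bounds just mentioned.

To describe the local growth of the means, put $\theta_i=-\infty$ for $i\le0$ and $\theta_i=\infty$ for $i>n$, and define

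$$m_i=\min\{m\ge1:\ \theta_{i+m}-\theta_{i-m}>m^{-1/2}\},\qquad M(s)=\sum\nolimits_{i=1}^n m_i^{s-1}. \tag{2}$$

(At a point satisfying Wright's condition with exponent $\alpha$, $m_i$ is of order $n^{2\alpha/(2\alpha+1)}$, so $m_i^{-1/2}$ is his rate.)

THEOREM 1. *Assume* (E) *and let $\rho=1+\theta_n-\theta_1$. For every $n$ and every nondecreasing $(\theta_i)$,*

$$cM(1-p/2)-C\rho\le EL\le CM(1-p/2), \tag{3}$$

$$cM(2-p)-C\rho\le \operatorname{Var}L\le CM(2-p), \tag{4}$$

$$\sup_z\big|P\{L-EL\le z(\operatorname{Var}L)^{1/2}\}-\Phi(z)\big|\le C\,M(4-2p)^{1/2}/\operatorname{Var}L . \tag{5}$$

*If the errors are fully supported, $\rho$ may be replaced by zero.*

Since $m_i\le i$, we have $M(0)\ge\log n$. So for $p=2$ and fully supported errors the mean and variance of $L$ have the same order, and the left side of (5) is at most $C(EL)^{-1/2}\le C'(\log n)^{-1/2}$, whatever the means may be.

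PROOF. If $m$ satisfies the inequality in (2) at $i$, then $m+1$ satisfies it at $i\pm1$. Hence $|m_{i+1}-m_i|\le1$. Also $m_i\le\min(i,n+1-i)$ and, by minimality,

$$\theta_{i+m_i-1}-\theta_{i-m_i+1}\le(2/m_i)^{1/2}. \tag{6}$$

Divide $\{1,\dots,n\}$ into consecutive *cells* $J_1,\dots,J_K$ as follows. The cell $J_k$ begins at $i_k$, where $i_1=1$, and contains $\ell_k=\lceil m_{i_k}/2\rceil$ indices. Then $\ell_1=\ell_K=1$ and

$$\ell_k\le m_i\le3\ell_k\quad(i\in J_k),\qquad \ell_k/3\le\ell_{k+1}\le2\ell_k . \tag{7}$$

Set $w_k=\ell_k^{1-p/2}$. By (7), the sums $\sum w_k$, $\sum w_k^2$ and $\sum w_k^4$ are within constant factors of $M(1-p/2)$, $M(2-p)$ and $M(4-2p)$.

We will use the Hájek–Rényi inequality in the following form. If $S_t$ is the sum of $t$ consecutive errors, or of their negatives, counted in either direction from a fixed index, then for $y,\beta>0$ and $m\ge0$,

$$P\{S_t>y+\beta(t-m)^+\text{ for some }t\}\le C\{my^{-2}+(\beta y)^{-1}\}. \tag{8}$$

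For $i\in J_k$ and $r\ge1$, define $f_i^r$ like $f_i$, but with the estimator computed only from the cells $J_l$ with $|l-k|\le r$. Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

LEMMA 1. *We have $\|f_i\|_4+\|f_i^r\|_4\le Cm_i^{-p/2}$ and $\|f_i-f_i^r\|_4\le Cm_i^{-p/2}r^{-8}$.*

PROOF. Let $h=\lceil m_i/9\rceil$. By (7), the indices $i\pm(h-1)$ lie in $J_k$ or an adjacent cell. Taking $v=i+h-1$ in (1) and using (6), we bound $\hat\theta_i-\theta_i$ above by $(2/m_i)^{1/2}+\sup_{t\ge h}|S_t|/t$. Taking $u=i-h+1$ gives a similar lower bound. Applying the inequalities of Doob and of Marcinkiewicz and Zygmund on each range $2^ah\le t<2^{a+1}h$, we obtain for every $q$

$$\|\hat\theta_i-\theta_i\|_q\le C_qm_i^{-1/2}. \tag{9}$$

The same holds for the estimator used in $f_i^r$. This proves the first assertion.

Next we show that for all $i$ and $j$,

$$P\{\hat\theta_i=\hat\theta_j\}\le C(m_i/m_j)^{1/24}. \tag{10}$$

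We may assume that $\Lambda=m_j/m_i$ is large and, by symmetry, that $i<j$. Put $m=m_i$, $N=\lfloor\Lambda^{1/3}m\rfloor$ and $\zeta=\Lambda^{-1/3}m^{-1/2}$, and let $a=\theta_j-\zeta$. Note that $j-i\ge m_j-m\ge N\ge m$. By (9), $P\{\hat\theta_j<a\}\le C\Lambda^{-1/3}$, so it suffices to bound $P\{\hat\theta_i\ge a\}$.

If $\hat\theta_i\ge a$, there is a $u\le i$ with $\sum_{l=u}^{v}(Y_l-a)\ge0$ for all $v\ge i$. Now $\theta_l-a\le\zeta$ for $l\le j$, and $\theta_l-a\le-\frac12m^{-1/2}$ for $l\le i-m$ by (2). Moreover $(m+N)\zeta\le2m^{1/2}$. Let $y=\Lambda^{1/12}m^{1/2}$ and $S_t=\epsilon_{i+1}+\cdots+\epsilon_{i+t}$. Applying (8) to the errors with indices at most $i$, we see that, apart from an event of probability $C\Lambda^{-1/12}$, the inequality $\hat\theta_i\ge a$ implies

$$B=\{S_t\ge-y\text{ for all }t\le N\}.$$

Stopping $S_t$ at its first passage below $-y$ gives

$$E(S_N+y;B)\le y+E\max\nolimits_{t\le N}|\epsilon_{i+t}|\le y+CN^{1/4}.$$

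With $z=\Lambda^{-1/24}N^{1/2}$, the classical Berry–Esseen theorem then yields

$$P(B)\le P\{0\le S_N+y\le z\}+(y+CN^{1/4})/z\le C\Lambda^{-1/24}.$$

This proves (10).

We now claim that, for every $\kappa>0$, the probability that $\hat\theta$ is constant on $r$ given consecutive cells is at most $C_\kappa r^{-\kappa}$. Consider the values of $m_i$ at the first indices of these cells. If two of them have ratio at least $r^{24\kappa}$, the claim follows from (10). Otherwise at least $c_\kappa r/\log r$ of them lie in one range $[m,2m)$. The corresponding indices are at least $m/2$ apart. Keeping every eighth one, we get indices $t_1<\cdots<t_N$, with $N\ge c_\kappa r/\log r$, whose windows $(t-m_t,t+m_t)$ are disjoint. By (2),

$$\theta_{t_N}-\theta_{t_1}\ge(N-2)(2m)^{-1/2}.$$

If $\hat\theta_{t_1}=\hat\theta_{t_N}$, the error at $t_1$ or at $t_N$ is at least half this amount. So the claim follows from (9) and Markov's inequality.

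Finally, let $[u,v]$ be the maximal interval containing $i$ on which $\hat\theta$ is constant. Then $\mathrm{Av}[s,v]\le\hat\theta_i\le\mathrm{Av}[u,t]$ whenever $s\le i\le t$. Hence (1) is unchanged if the data are restricted to any interval containing $[u,v]$. Thus $f_i\ne f_i^r$ implies that $\hat\theta$ is constant on the $r$ cells preceding $J_k$ or on the $r$ cells following it. The claim with $\kappa=64$, the moment bounds (9) and the Schwarz inequality complete the proof of the lemma.

Let $F_k$ and $F_k^r$ be the sums of $f_i$ and $f_i^r$ over $J_k$. Lemma 1 gives the upper bound in (3). Since $f_i^r$ and $f_j^r$ are independent when their cells are more than $2r$ apart, it also gives

$$|\operatorname{Cov}(f_i,f_j)|\le C(m_im_j)^{-p/2}(1+|k-l|)^{-8}\qquad(i\in J_k,\ j\in J_l). \tag{11}$$

Summing, and using $2w_kw_l\le w_k^2+w_l^2$, we get the upper bound in (4).

For the lower bounds we must show that the errors in each cell have a real effect on $L$. Let $X_k$ be the vector of errors in $J_k$, let $X'$ be an independent copy of $X=(X_1,\dots,X_K)$, and let $X^{(j)}$ be $X$ with $X_j$ replaced by $X_j'$. Set $\Delta_j=L(X)-L(X^{(j)})$.

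LEMMA 2. *There is a constant $\ell_0$ such that $\|\Delta_j\|_2\ge cw_j$ and $EF_j\ge cw_j$ whenever $\ell_j\ge\ell_0$. For fully supported errors these bounds hold for every $j$.*

PROOF. We use the following property of convex minorants. If $u$ minimizes $\sum_{l\le u}(Y_l-a)$, then $\hat\theta$ may be computed separately from the data up to $u$ and from the data after $u$. It is at most $a$ on the first part and at least $a$ on the second.

Suppose that $\ell_j$ is large. Let $i$ be a middle index of $J_j$ and subtract a constant so that $\theta_i=0$. By (2), either $\theta_{i+m_i}$ or $-\theta_{i-m_i}$ exceeds $\frac12m_i^{-1/2}$, and by symmetry we may assume the former. Let $h=\lfloor\ell_j/12\rfloor$ and $b=1/80$. Let $I_1,\dots,I_5\subset J_j$ be consecutive intervals of $h$ indices each, the last ending at $i$. By (6) and (7),

$$-h^{-1/2}\le\theta_l\le0\ \text{ on }I_1\cup\cdots\cup I_5,\qquad \theta_l\ge5bh^{-1/2}\ \text{ for }l\ge i+48h .$$

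By (8), there is a constant $t\ge1$ for which each of the events

$$\max_u\sum_{l=u}^{i-5h}(Y_l-bh^{-1/2})\le th^{1/2},\qquad \max_v\sum_{l=i+1}^{v}(4bh^{-1/2}-Y_l)\le th^{1/2} \tag{12}$$

has probability at least $\frac12$.

On $I_1\cup\cdots\cup I_5$, divide indices by $h$ and cumulative sums of the $Y_l$ by $h^{1/2}$, so that the diagram becomes a function on $[0,5]$. Let $\eta>0$ be a small constant. We require the increments of this function on $I_1,\dots,I_5$ to be within $\eta$ of those of straight lines with slopes

$$-2t,\quad 2b,\quad \beta,\quad 3b,\quad 2t ,$$

where $\beta$ is $2b$ or $3b$. Each requirement asks that the normalized partial sums of the errors stay near a given function with a bounded Lipschitz constant.

Each therefore has probability at least $c$ once $h$ is large enough. Indeed, any sequence of instances with $h\to\infty$ has a subsequence along which the given functions converge uniformly and the partial sums converge to a Wiener process run with a strictly increasing clock. Such a process gives positive probability to every uniform neighborhood of a continuous function vanishing at zero.

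Now compare two data sets which agree outside $I_3$ and satisfy (12) and these requirements, one with $\beta=2b$ and the other with $\beta=3b$. In each, the diagram on $[0,5]$ is within $5\eta$ of a convex polygon. Let $u$ and $v$ be the least minimizers of the sums $\sum_{l\le\cdot}(Y_l-ah^{-1/2})$ for $a=b$ and $a=4b$. By (12) and the slopes $\mp2t$, both lie in $[0,5]$ on the new scale. There $u$ is within $C\eta$ of 1 and $v$ is within $C\eta$ of 4. Thus $u$ is determined by the data to the left of $I_3$, and $v$ by the data to its right. So $u$, $v$ and the estimates outside $(u,v]$ are the same for the two data sets.

On $(u,v]$ we have $b\le h^{1/2}\hat\theta\le4b$, and the convex minorant is within $5\eta$ of the polygon. Hence $h^{1/2}\hat\theta$ is within $C\eta^{1/2}$ of the slope of the polygon, except within $\eta^{1/2}$ of an integer. Since $(3b+y)^p-(2b+y)^p\ge b^p$ for $y\ge0$, the two values of $L$ differ by at least

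$$h^{1-p/2}(b^p-C\eta^{1/2})\ge cw_j ,$$

if $\eta$ is small. Resampling only the errors in $I_3$ produces such a pair with probability at least $c$. Now $\|\Delta_j\|_2^2$ is twice the expected conditional variance of $L$ given the errors outside $J_j$, and this can only decrease if we condition on all errors outside $I_3$. Hence $\|\Delta_j\|_2\ge cw_j$. Both data sets have $F_j\ge cw_j$, and so $EF_j\ge cw_j$.

Suppose now that $\ell_j<\ell_0$ and that the errors are fully supported. Take any $i\in J_j$. As before we may assume that $\theta_i=0$ and that $\theta_l\ge5b$ for $l\ge i+3\ell_0$, where now $b$ depends on $\ell_0$. For a suitable constant $t$, the following hold together with probability at least $c$ (conditions on nonexistent indices being dropped):

$$\max_u\sum_{l=u}^{i-2}(Y_l-b)\le t,\quad \max_v\sum_{l=i+2}^{v}(4b-Y_l)\le t,\quad \epsilon_{i-1}<-t,\quad \epsilon_{i+1}>t+4b .$$

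On this event, as long as $b<Y_i<4b$, we have $\hat\theta_i=Y_i$ and the other estimates do not depend on $Y_i$. Comparing $Y_i\in(b,2b)$ with $Y_i\in(3b,4b)$ completes the proof of the lemma.

We return to Theorem 1. If $\ell_k<\ell_0$, then $\theta_{i_k+2\ell_0}-\theta_{i_k-2\ell_0}>(2\ell_0)^{-1/2}$. So there are at most $C\rho$ such cells, and each has $w_k\le C$. Lemma 2 therefore gives the lower bound in (3) and

$$\sum\nolimits_j\|\Delta_j\|_2^2\ge c\sum\nolimits_k w_k^2-C\rho , \tag{13}$$

with no term in $\rho$ for fully supported errors.

Define $\Delta_j^r$ like $\Delta_j$, with $L$ replaced by $\sum_{|k-j|\le r}F_k^r$. It depends only on the cells within distance $2r$ of $J_j$. If $|k-j|>r$, then $F_k^{|k-j|-1}$ does not depend on $X_j$. So by Lemma 1,

$$\|\Delta_j-\Delta_j^r\|_4\le C\sum\nolimits_kw_k\max(r,|k-j|)^{-8}\le Cr^{-6}\tilde w_j,\qquad \|\Delta_j\|_4\le C\tilde w_j , \tag{14}$$

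where $\tilde w_j=\sum_kw_k(1+|k-j|)^{-2}$. By Young's inequality, $\sum\tilde w_j^q\le C\sum w_k^q$ for $q=2,4$.

Fix $r$ and a residue class $\mathcal J$ modulo $2r+1$, and let $\mathcal G$ be generated by the $X_l$ with $l\notin\mathcal J$. Given $\mathcal G$, the projections of $L$ on the separate $X_j$, $j\in\mathcal J$, are orthogonal. Hence

$$\operatorname{Var}L\ge\tfrac12\sum_{j\in\mathcal J}\|E(\Delta_j\mid\mathcal G,X_j,X_j')\|_2^2\ge\tfrac12\sum_{j\in\mathcal J}\big(\|\Delta_j\|_2^2-\|\Delta_j-\Delta_j^r\|_2^2\big).$$

The second inequality holds because $\Delta_j^r$ is measurable with respect to the conditioning variables. Average over the $2r+1$ classes, use (13) and (14), and take $r$ to be a large constant. This gives the lower bound in (4).

It remains to prove (5). We combine the resampling identity of Chatterjee (2008) with the monotonicity argument of Shao and Zhang (2019). Let $X^{[j]}$ be $X$ with its first $j$ components replaced by those of $X'$, and put $\Delta_j^*=L(X^{[j-1]})-L(X^{[j]})$. Then $\sum\Delta_j^*=L(X)-L(X')$, and the analogue of (14) holds for $\Delta_j^*$. Let $\tau^2=\operatorname{Var}L$, $G=(L-EL)/\tau$ and $G_j=G-\Delta_j/\tau$. Interchanging $X_j$ and $X_j'$ interchanges $G$ and $G_j$ and changes the signs of $\Delta_j$ and $\Delta_j^*$. Consequently, for any Lipschitz function $g$,

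$$E\,Gg(G)=(2\tau)^{-1}\sum\nolimits_jE\{(g(G)-g(G_j))\Delta_j^*\}.$$

In particular $E\sum\Delta_j\Delta_j^*=2\tau^2$, and the same symmetry gives $E\sum\Delta_j|\Delta_j^*|=0$.

Let $g$ be the bounded solution of $g'(x)-xg(x)=1\{x\le z\}-\Phi(z)$. Then $|g'|\le1$, and $xg(x)$ is nondecreasing and bounded by one in absolute value (cf. Chen, Goldstein and Shao (2011, Lemma 2.3)). Thus, with $H(x)=xg(x)+1\{x>z\}$,

$$|g(G)-g(G_j)-\tau^{-1}\Delta_jg'(G)|\le\tau^{-1}\Delta_j\{H(G)-H(G_j)\}.$$

Using the symmetry once more, and $|H|\le2$, we obtain

$$|P\{G\le z\}-\Phi(z)|\le E\Big|1-\frac{1}{2\tau^2}\sum\Delta_j\Delta_j^*\Big|+\frac{2}{\tau^2}E\Big|\sum\Delta_j|\Delta_j^*|\Big| . \tag{15}$$

Let $T_j$ be either $\Delta_j\Delta_j^*$ or $\Delta_j|\Delta_j^*|$. By (14), $\|T_j\|_2\le C\tilde w_j^2$, and $T_j$ is within $Cr^{-6}\tilde w_j^2$ in $L_2$ of a function of the $(X_l,X_l')$ with $|l-j|\le2r$. Hence

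$$|\operatorname{Cov}(T_j,T_k)|\le C\tilde w_j^2\tilde w_k^2(1+|j-k|)^{-6},$$

and $\operatorname{Var}\sum T_j\le C\sum w_k^4$. Both expressions inside the absolute values in (15) have mean zero, and (5) follows.

**3. A fixed regression function.** Let $\theta$ be a real nondecreasing function on $[0,1]$, and take $\theta_i=\theta(x_i)$ with $x_i=i/(n+1)$. Let $\mu$ be the Stieltjes measure of $\theta$ on $(0,1)$. Let $\delta_1,\delta_2,\dots$ be the masses of its atoms, and let $\lambda_1,\lambda_2,\dots$ be the lengths of the maximal open intervals on which $\theta$ is constant. Either list may be finite or empty. Constants may now depend on $\theta$.

THEOREM 2. *Assume* (E). *Then $(L-EL)/(\operatorname{Var}L)^{1/2}$ converges in distribution to $\mathscr N(0,1)$ if and only if one of the following holds:*

*(i) $p=1$ and $\theta$ is strictly increasing;*

*(ii) $1<p<2$, and either $\sum\lambda_j<1$ or $\sum\lambda_j^{2-p}=\infty$;*

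*(iii) $p=2$;*

*(iv) $2<p<5/2$, and either $\mu$ has a nonzero continuous part or $\sum\delta_j^{2p-4}=\infty$.*

*In every other case no choice of norming constants gives a nondegenerate normal limit, even along a subsequence.*

PROOF. Set $s=2-p$. Since $\rho$ is bounded, $m_1=1$ and $M(2s)\le M(s)\max_im_i^s$, Theorem 1 gives asymptotic normality as soon as

$$\max\nolimits_im_i^s=o(M(s)). \tag{16}$$

For $p=2$ this holds because $M(0)\ge\log n$. For the other values of $p$ we first determine the size of $M(s)$.

Suppose that $1\le p<2$. Let $d(x)$ be the distance from $x$ to the complement of the union of the intervals of constancy. From (2), $m_i\ge(n+1)d(x_i)$, and $m_i/n\to d(x)$ whenever $x_i\to x$. Hence

$$\max\nolimits_i|m_i/n-d(x_i)|\to0 . \tag{17}$$

If $p=1$, then $M(s)=n$, and (16) holds when $d\equiv0$, which is case (i). If $1<p<2$, the integral $\int_0^1d(x)^{s-1}dx$ is infinite exactly in case (ii). Fatou's lemma then gives $n^{-s}M(s)\to\infty$, and (16) follows. If the integral is finite, the inequality $(n+1)d(x)\le2m_i$ for $x_{i-1}<x\le x_i$ gives $M(s)\le Cn^s$. Thus, when $p<2$ and (i) and (ii) fail, $M(s)\le Cn^s$ and $\theta$ has an interval of constancy.

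Suppose that $p>2$, and put $\gamma=2p-4$. Now (16) says that $M(s)=\sum m_i^{-1-\gamma/2}\to\infty$. By (6),

$$\min(1,\theta_{i_{k+1}}-\theta_{i_k})\le C\ell_k^{-1/2}\qquad(k<K).$$

Let $\gamma<1$, and let $U_1,\dots,U_N$ be open intervals with disjoint closures in $(0,1)$. A cell which reaches two of them has length of order $n$, and so its increment tends to zero. By the subadditivity of $\min(1,y)^\gamma$,

$$\liminf M(s)\ge c\sum\nolimits_t\min(1,\mu(U_t))^\gamma ,$$

with $c$ independent of the intervals. In case (iv) the right side can be made arbitrarily large, either by dividing the continuous part into many comparable pieces or by separating many atoms. So (16) holds.

We show that $M(s)$ is bounded when $p>2$ and (iv) fails. The indices with $m_i=\min(i,n+1-i)$ contribute a bounded amount, and we disregard them. Suppose first that $\gamma<1$, so that $\mu$ is purely atomic and $\sum\delta_j^\gamma<\infty$. By (2),

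$$1\le\sum\min(1,\delta_jm_i^{1/2}),$$

where the sum is over the atoms in $[x_{i-m_i},x_{i+m_i}]$. A given atom appears for at most $Cm$ indices with $m\le m_i<2m$. Therefore

$$M(s)\le C+C\sum_j\sum_{m=1,2,4,\dots}m^{-\gamma/2}\min(1,\delta_jm^{1/2})\le C+C\sum_j\delta_j^\gamma .$$

For $\gamma\ge1$ it suffices to bound $\sum m_i^{-3/2}$. By symmetry we need only consider the indices with $\theta_i-\theta_{i-m_i}>\frac12m_i^{-1/2}$. For these, let

$$V_i=(\theta_i-\tfrac12m_i^{-1/2},\ \theta_i-\tfrac14m_i^{-1/2})\subset(\theta_1,\theta_n),$$

so that their contribution is $4\int\sum_im_i^{-1}1\{a\in V_i\}\,da$. Fix $a$ and let $j$ be the largest index with $a\in V_j$. Any $i$ with $a\in V_i$ satisfies $j-m_j<i\le j$ and

$$\tfrac14m_i^{-1/2}<\theta_i-a\le\theta_j-a<\tfrac12m_j^{-1/2}.$$

So $m_i>m_j/4$ and the integrand is at most 4. Hence $M(s)$ is bounded.

We have proved sufficiency. Suppose now that (i)–(iv) all fail. We claim that there are a cell $j=j(n)$ and constants $C$ and $q<1$ such that $\ell_j\ge\ell_0$ for large $n$ and

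$$M(s)\le Cw_j^2,\qquad \limsup\nolimits_nw_{j+t}/w_j\le Cq^{|t|}\quad\text{for each fixed }t , \tag{18}$$

nonexistent cells being given weight zero.

If $p<2$, take the cell at the midpoint of an interval of constancy. Its length is of order $n$. By (17), the points $y_k=i_k/n$ satisfy $y_{k+1}=y_k+d(y_k)/2+o(1)$. So, in the limit, the cells on either side of $J_j$ shrink geometrically toward the ends of the interval, and (18) holds.

If $p>2$, the existence of $\theta(0+)$ implies that $m_i=i$ for each fixed $i$ and all large $n$. So the first cells grow geometrically and their weights decrease geometrically. We take the first one with $\ell_j\ge\ell_0$, and (18) holds because $M(s)$ is bounded.

By Lemma 2, (4) and (18), both $\tau=(\operatorname{Var}L)^{1/2}$ and $\|\Delta_j\|_2$ are of exact order $w_j$. Let $r=r(n)\to\infty$ so slowly that $w_{j+t}\le2Cq^{|t|}w_j$ for $|t|\le3r$, and write $L=L'+L''+R$, where

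$$L'=\sum_{|k-j|\le r}F_k^r,\qquad L''=\sum_{|k-j|>3r}F_k^r .$$

Then $L'$ and $L''$ are independent, $L'\ge0$, and $\|L'\|_4\le C\tau$. The argument for (11) gives

$$|\operatorname{Cov}(F_k-F_k^r,F_l-F_l^r)|\le Cw_kw_l\max(r,|k-l|)^{-8}.$$

Together with (11) this shows that

$$\operatorname{Var}R\le Cr^{-7}M(s)+C\sum_{r<|k-j|\le3r}w_k^2=o(\tau^2).$$

Since $L''$ does not depend on $X_j$,

$$\|\Delta_j\|_2\le(2\operatorname{Var}L')^{1/2}+(2\operatorname{Var}R)^{1/2},$$

and so $\operatorname{Var}L'\ge c\tau^2$ for large $n$.

Every subsequence therefore has a further subsequence along which $(L-EL)/\tau$ converges to a sum of two independent variables, one of which is nonnegative and nondegenerate. By Cramér's decomposition theorem such a sum is not normal. The theorem on convergence of types excludes all other norming constants, and the proof is complete.

We next identify the leading constants. Let $W$ be a two-sided standard Wiener process, and let $Z(t)+t$ be the slope at $t$ of the greatest convex minorant of $W(u)+u^2/2$. Set

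$$\kappa_p=E|Z(0)|^p,\qquad v_p=\int_{-\infty}^\infty\operatorname{Cov}(|Z(0)|^p,|Z(t)|^p)\,dt .$$

Recall that $\theta'$ exists almost everywhere.

THEOREM 3. *Suppose that the errors satisfy* (E) *and have a fixed common distribution with variance $\sigma^2$. Then, for every nondecreasing $\theta$ on $[0,1]$,*

$$n^{(p-3)/3}EL\to\kappa_p\,\sigma^{2p/3}\int_0^1\theta'(x)^{p/3}dx\qquad(1\le p<3),$$

$$n^{(2p-5)/3}\operatorname{Var}L\to v_p\,\sigma^{(4p+2)/3}\int_0^1\theta'(x)^{2(p-1)/3}dx\qquad(1<p<5/2).$$

*If $\mu$ is not singular and $1<p<5/2$, then $n^{(2p-5)/6}(L-EL)$ is asymptotically normal, with mean zero and variance equal to the second limit, which is positive.*

PROOF. For $x_{i-1}<x\le x_i$ write $i=i(x)$, and let

$$Q(x)=\sup\nolimits_{y>0}\mu([x-y,x+y])/y+x^{-1}+(1-x)^{-1}.$$

From (2), $m_{i(x)}^{3/2}\ge cn/Q(x)$. By the Hardy–Littlewood maximal inequality, $Q^a$ is integrable for $0<a<1$. Lemma 1 now gives $n^{p/3}Ef_{i(x)}\le CQ(x)^{p/3}$. If $\theta'(x)=0$, then $m_{i(x)}/n^{2/3}\to\infty$, and so $n^{p/3}Ef_{i(x)}\to0$.

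Suppose that $\theta'(x)=A\in(0,\infty)$, and put $h=(\sigma n/A)^{2/3}$. Then $m_j\sim(n/2A)^{2/3}$, uniformly for $j-i(x)=O(h)$. On this range the cumulative sum diagram of $Y_j-\theta(x)$, with indices divided by $h$ and sums by $\sigma h^{1/2}$, converges to $W(u)+u^2/2$. Lemma 1 shows that restricting the data to a sufficiently long range of this order has an arbitrarily small effect. As in Wright's (1981) proof with $\alpha=1$, the variables

$$\sigma^{-1}h^{1/2}(\hat\theta_j-\theta_j),\qquad j=i(x)+\lfloor th\rfloor ,$$

therefore converge jointly to $Z(t)$ for any finite set of values of $t$. Their moments converge by (9). The first assertion follows by dominated convergence.

For the second, note that

$$M(2-p)\le Cn^{(5-2p)/3}\int Q^{2(p-1)/3}.$$

So by (11), pairs of indices whose cells are more than $r$ apart contribute at most $Cr^{-7}$ to $n^{(2p-5)/3}\operatorname{Var}L$. The other pairs contribute $(1+n^{-1})\int_0^{x_n}D_n^r(x)\,dx$, where

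$$D_n^r(x)=n^{2(p-1)/3}\sum\nolimits_j\operatorname{Cov}(f_{i(x)},f_j)$$

and $j$ runs over the cells within distance $r$ of the cell of $i(x)$. By (7) and (11),

$$|D_n^r(x)|\le C_r(n^{2/3}/m_{i(x)})^{p-1}\le C_rQ(x)^{2(p-1)/3}.$$

In particular $D_n^r(x)\to0$ where $\theta'(x)=0$.

Where $\theta'(x)=A>0$ the covariances converge, and (11) shows in the limit that the integrand of $v_p$ is $O(|t|^{-8})$. Hence every limit point of $D_n^r(x)$ is within $Cr^{-7}A^{2(p-1)/3}$ of $v_p\sigma^{(4p+2)/3}A^{2(p-1)/3}$. Apply Fatou's lemma to the absolute difference, and then let $r\to\infty$. This gives the second assertion.

Taking $\theta(x)=x$ in (4) shows that $v_p>0$. If $\mu$ is not singular, then $\sum\lambda_j<1$ and $\mu$ has a continuous part, so the last assertion follows from Theorem 2.

**4. Comments.** If $\theta'$ is bounded away from zero and infinity, then $M(s)$ is of order $1+n^{(1+2s)/3}$, and (5) gives the rate $n^{-1/6}$ for $1\le p\le9/4$. Theorem 2 shows that points of Wright's type are harmless: the function $\operatorname{sgn}(x-\frac12)|x-\frac12|^\alpha$ gives a normal limit for every $\alpha>0$ and $1\le p<5/2$. The theorem also explains the restriction $p<5/2$ in the earlier work. At $p=5/2$ the exponent $2p-4$ equals one, and a bounded monotone function has finite total variation.

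For singular $\mu$ the limits in Theorem 3 are zero, and the true order reflects the whole collection of local exponents. Take $p=2$, and let $N(y)$ be the number of dyadic intervals $I$ with $|I|\mu(I)^2>1/y$. Then

$$cN(n/C)/\log n\le M(0)\le C\{\log n+N(4n)\}.$$

For the upper bound, every $i$ with $m_i<\min(i,n+1-i)$ lies within $Cm_i$ indices of an interval of length of order $m_i/n$ which is counted by $N(4n)$. The indices attached to one interval contribute at most $C$ to $M(0)$. For the lower bound, if $C$ is large, an interval counted by $N(n/C)$ has $n|I|\ge4$ and $m_i\le2n|I|$ for all $x_i\in I$. It therefore contributes at least $c$, and only $O(\log n)$ lengths occur. By Theorem 1,

$$\limsup\frac{\log EL}{\log n}=\limsup\frac{\log\operatorname{Var}L}{\log n}=\inf\Big\{t>0:\sum\nolimits_I\big(|I|\mu(I)^2\big)^t<\infty\Big\}.$$

If $\mu$ is the law of a number whose binary digits are independent and equal to one with probability $\pi\in(0,1)$, this exponent is the root of $\pi^{2t}+(1-\pi)^{2t}=2^t$. Sums of this kind are familiar from the spectral theory of singular measures (cf. Kesseböhmer and Niemann (2022)).

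The term $\rho$ in (4) cannot be omitted for general errors. If the errors are $\pm1$ and $\theta_i=2i$, then $L=n$. Theorem 1 uses only the order of the observation points, so it applies conditionally to random designs without ties. The use of local approximations, as in Lemma 1, follows the idea of stabilization in geometric probability (cf. Penrose and Yukich (2001)). Finally, our limits are centered at the exact mean. We do not claim that it can be replaced by its leading term, as it can under the smoothness conditions of Durot (2007).
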